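# Shock-Free Extremum Seeking through a Quasilinear Wave PDE with Distributed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extremum seeking control (ESC) through a partial differential equation (PDE) needs a boundary signal that reproduces a prescribed periodic perturbation at the input of the map. We solve this trajectory generation problem for the undamped quasilinear wave equation $\partial_{tt}\alpha=\partial_{xx}\sigma(\alpha)$, with $\sigma$ analytic and $\sigma'>0$, when the map is driven by the spatial integral of the state. For every analytic waveform of small amplitude $a$, an analytic periodic solution exists at all frequencies in a given compact range, outside a set of measure $O(\sqrt a)$. In particular, an inviscid isentropic gas driven by a piston has shock-free periodic motions. If $\sigma''\neq0$, the order $\sqrt a$ is sharp: a sinusoid has no small classical periodic response in bands of that width around the linear resonances. We also construct a frequency schedule that works at every operating point in a compact range. Using this schedule, the actuator model and the boundary velocity, a small-gain ESC law for strongly concave maps keeps initial states of small gradient shock-free and converges exponentially. For quadratic maps it has no bias.

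**Keywords:** extremum seeking; quasilinear wave equation; trajectory generation; small divisors; boundary control.

## 1 Introduction

ESC optimizes an unknown map in real time by perturbing its input periodically and demodulating its output [1]. When the input reaches the map through a PDE, the established design has two steps [2]. A trajectory generation problem yields the boundary signal that delivers the perturbation, and a boundary controller compensates the PDE. This has been done for waves [3], for diffusion with distributed effects [4], and recently for beams [5]. Muchave, Coutinho, Oliveira and Krstić [6] treated the linear wave equation on $[0,D]$ when the map is driven by the integral of the state. They found the perturbation signal in closed form for all frequencies $\omega\ne k\pi/D$.

These actuators are linear. In a gas column or an elastic rod the wave speed depends on the state, and free oscillations steepen into shocks however small they are [7]. Since an ESC perturbation acts forever, it is not clear that the first design step can be carried out at all.

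The difficulty comes from the distributed effect. For a point output at the far end, trajectory generation is a Cauchy problem in space, solvable at any frequency for small amplitudes. The integral of the state, in contrast, is the length of the gas column. Prescribing it gives the classical problem of a closed tube driven by an oscillating piston.

For that problem, Chester [8] predicted formally that shocks appear in bands around the resonances. Mortell and Seymour [9] neglected the interaction of opposite waves and reduced the problem to an area-preserving map, whose invariant curves represent continuous motions. Rigorous periodic solutions are known with viscosity [10] or dissipative boundaries [11], and as weak solutions under a body force [12]. Without forcing, Temple and Young [13] study smooth periodic sound waves supported by a nonconstant entropy profile. Recent KAM results for quasilinear waves [14, 15] concern Klein–Gordon equations, which are dispersive, and assume time reversibility. To our knowledge, existence of smooth periodic solutions of the undamped piston problem with a general pressure law has remained open.

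We prove three results, for an analytic stress law and small amplitude $a$.

1. Trajectory generation is solvable, for any analytic waveform, outside a set of frequencies of measure $O(\sqrt a)$. It is also solvable along an analytic frequency schedule covering a compact range of operating points (Theorem 1). No damping, dispersion or time symmetry is used.
2. If $\sigma''\ne0$, the order $\sqrt a$ cannot be improved: a sinusoid has no small classical periodic response inside Chester's bands (Theorem 2).
3. For strongly concave maps, small gain and initial states of small gradient, a model-based ESC loop remains shock-free and converges exponentially (Theorem 3).

The existence proof takes as unknowns the coordinates in which both families of characteristics are straight. There the linearized problem is a constant-coefficient wave equation with a small potential. Several tools are borrowed. Straightening the principal part of a periodic problem goes back to [16], and Newton's method with an approximate inverse to [17]. The variable $W$ in Lemma 3 is Alinhac's good unknown [18]. The estimate on products of small divisors adapts an idea of Berti and Bolle [19].

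Section 2 formulates the problem and Section 3 solves the trajectory generation problem. The controller is given in Section 4 and analyzed in Section 5. Section 6 concludes.

**Preliminaries:** For a $2\pi$-periodic function $h$, let $h_n$ be its Fourier coefficients and $\langle h\rangle=h_0$. The norm
$$|h|_{r,j}=\sum_n(1+|n|)^j\,\mathrm e^{r|n|}|h_n|$$
defines a Banach algebra $A_{r,j}$. We write $[n]=\max\{1,|n|\}$. The constants $C,\nu>0$ may change from line to line. They never depend on $a$, $p$, or the parameters $\gamma,\kappa,K$ introduced below.

## 2 Extremum Seeking Control Formulation

### 2.1 Nonlinear Maps with Quasilinear Wave-PDE Actuation and Distributed Effects

The output is $y=Q(\Theta)$, and the input $\theta$ acts through
$$\Theta(t)=\int_0^D\alpha(x,t)\,dx,\qquad \partial_{tt}\alpha=\partial_{xx}\sigma(\alpha),\qquad \partial_x\alpha(0,t)=0,\qquad \alpha(D,t)=\theta(t).\tag{1}$$
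The actuator of [6] is the case $\sigma(\alpha)=\alpha$.

**Assumption 1.** The function $\sigma$ is real analytic on an open interval $U$, and $\sigma'>0$. The search range $I$ is a compact interval with $I/D\subset U$.

**Assumption 2.** The map $Q\in C^2(\mathbb R)$ satisfies $-H_2\le Q''\le-H_1<0$. Its maximizer $\Theta^*$ satisfies $[\Theta^*-a,\Theta^*+a]\subset I$.

Put $c=\sqrt{\sigma'}$, $c_p=c(p/D)$, and let $\mu$ be a primitive of $c$. With $v=\int_0^x\partial_t\alpha$, system (1) becomes
$$\partial_t\alpha=\partial_xv,\qquad\partial_tv=\partial_x\sigma(\alpha),\qquad v(0,t)=0,\qquad v(D,t)=\dot\Theta(t).\tag{2}$$
These are the Lagrangian equations of an isentropic gas with specific volume $\alpha$, velocity $v$ and pressure $-\sigma(\alpha)$. The piston is at position $\Theta$.

The Riemann invariants $w_\pm=\mu(\alpha)\pm v$ satisfy
$$\partial_tw_\pm=\pm c(\alpha)\,\partial_xw_\pm,\qquad w_+(0,t)=w_-(0,t).\tag{3}$$
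For $C^2$ solutions, differentiating (3) gives Lax's Riccati equation [7] along the characteristics $\dot x=\mp c$:
$$\dot Z_\pm=\tfrac12c'c^{-3/2}Z_\pm^2,\qquad Z_\pm=c^{-1/2}\partial_tw_\pm.\tag{4}$$

### 2.2 Demodulation Signal

If $\Theta=p+a\sin\varphi$, demodulation by $\frac2a\sin\varphi$ over one cycle returns
$$\mathcal G(p)=\frac1{\pi a}\int_0^{2\pi}Q(p+a\sin\varphi)\sin\varphi\,d\varphi=\frac1\pi\int_0^{2\pi}Q'(p+a\sin\varphi)\cos^2\varphi\,d\varphi.\tag{5}$$
Thus $-H_2\le\mathcal G'\le-H_1$, and $\mathcal G$ has a unique zero $\Theta_a^*$, with $|\Theta_a^*-\Theta^*|\le a$. If $Q$ is quadratic, then $\Theta_a^*=\Theta^*$.

### 2.3 Control Objective

Given an operating point $p\in I$ and a $2\pi$-periodic waveform $f$, the trajectory generation problem is to find a $2\pi/\omega$-periodic $\beta$ with
$$\int_0^D\beta(x,t)\,dx=p+af(\omega t),\qquad\partial_{tt}\beta=\partial_{xx}\sigma(\beta),\qquad\partial_x\beta(0,t)=0.\tag{6}$$
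The boundary signal is then $S=\beta(D,\cdot)$. Our objective is to solve (6), and then to steer (1), without shocks, to the solution with $f=\sin$ and the unknown value $p=\Theta_a^*$.

## 3 Trajectory Generation for the Additive Perturbation Signal

**Theorem 1.** *Let Assumption 1 hold, and let $f$ be real analytic and $2\pi$-periodic.*

*(a) Given $0<\omega_1<\omega_2$, there are $a_0,C>0$ with the following property. For every $0<a\le a_0$ and $p\in I$, problem (6) has a real analytic solution for all $\omega\in[\omega_1,\omega_2]$ outside a set of measure at most $C\sqrt a$. It satisfies $\|\beta-p/D\|_{C^1}\le C\sqrt a$.*

*(b) Let $\rho_*>0$ satisfy $\inf_{n\ge1}n|\sin n\rho_*|>0$, as holds when $\rho_*/\pi$ is a quadratic irrational. For all sufficiently small $a$ there is an analytic function $\Omega$ on $I$, with $|\Omega(p)-\rho_*c_p/D|\le Ca$, such that (6) is solvable for every $p\in I$ at $\omega=\Omega(p)$. The solution $\beta(x,\varphi;p)$, where $\varphi=\omega t$, and its velocity $v^\circ$ are analytic in all arguments. The pair $(\beta-p/D,v^\circ)$ and its first derivatives in $x,\varphi$ are bounded by $Ca$. Its derivative in $p$ is bounded by $C$.*

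The proof is given in Section 3.4, after three lemmas.

### 3.1 Characteristic Coordinates

Throughout Section 3, $t$ and $x$ denote the rescaled variables $\omega t$ and $\omega x/c_p$. Put
$$L=\omega D/c_p,\qquad\hat a=ac_p/D,\qquad\epsilon=a\omega=\hat aL,\qquad m=\mu(\beta)-\mu(p/D).$$
Both $b=c_p(\beta-p/D)$ and $g=(c(\beta)/c_p)^{1/2}$ are analytic functions of $m$, with $b(0)=0$, $g(0)=1$ and $b'=g^{-2}$. Let $\Sigma(m)$ be a primitive of $g^2$. Problem (6) becomes
$$b_t=v_x,\qquad v_t=\Sigma_x,\qquad v(0,t)=0,\qquad\int_0^Lb\,dx=\epsilon f(t).\tag{7}$$

Fix a compact interval $\mathcal R\subset(0,\infty)$ and a parameter $\rho\in\mathcal R$. The unknown is $u=(F,\tau,\ell)$, where $F,\tau$ are $2\pi$-periodic and $L=\rho+\ell$. The frequency is therefore an output of the construction. For $0\le z\le\max\mathcal R$ and $s\in\mathbb R$, define
$$m=F(s+z)+F(s-z),\qquad v=F(s+z)-F(s-z).\tag{8}$$
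Let $x,t$ solve the linear Cauchy problem
$$x_z=g^2t_s,\qquad x_s=g^2t_z,\qquad x(0,s)=0,\qquad t(0,s)=s+\tau(s).\tag{9}$$

Since $m_z=v_s$ and $v_z=m_s$, the forms $b\,dx+v\,dt$ and $v\,dx+\Sigma\,dt$ are closed. Wherever $(x,t)$ are coordinates, this is exactly the PDE in (7). Define $X$ by $dX=b\,dx+v\,dt$ and $X(0,s)=0$.

It remains to satisfy the conditions at the piston. We express them as $E(u)=0$, where, at $z=\rho$,
$$E_1=x-L,\qquad E_2=v-\epsilon f'(t),\qquad E_3=\langle V\rangle,\qquad V=X-\epsilon f(t).\tag{10}$$
Note that $V'=bE_1'+t_sE_2$.

We will use the identity
$$(g^2Y_z)_z-(g^2Y_s)_s=g\,(\partial_z^2-\partial_s^2-q)(gY),\qquad q=-4\frac{g''(m)}{g(m)}F'(s+z)F'(s-z).\tag{11}$$
It holds for any $Y$, because $q=(g_{zz}-g_{ss})/g$ and $m_{zz}=m_{ss}$.

Choose $r_0\le1$ with $f\in A_{2r_0,0}$. Let $\gamma\in(0,1]$ and $\kappa=a/\gamma^2\le1$. We measure unknowns and residuals by
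$$\|u\|_r=\frac{|F|_{r,3}}\gamma+|\tau|_{r,3}+\frac{|\ell|}\gamma,\qquad\|E\|_r^*=\frac{|E_1|_{r,3}}\gamma+\frac{|E_2|_{r,3}}{\gamma^2}+\frac{|E_3|}\gamma.$$
Lemmas 1–3 allow complex $u$, and $p$ in a fixed complex neighborhood of $I$.

**Lemma 1.** *There is $\kappa_0>0$ such that, for $0\le r\le r_0$, the above functions are holomorphic in $(u,p)$ on $\|u\|_r\le2\kappa_0$. Uniformly in $z$,*
$$\begin{gathered}|(m,v,b,g-1,X)|_{r,3}\le C\gamma\|u\|_r,\qquad|q|_{r,2}\le C\gamma^2,\\ |(x-z,t-s)|_{r,3}+|(x_z-1,t_z)|_{r,2}\le C\|u\|_r.\end{gathered}\tag{12}$$
*If $\|u\|_r,\|u+h\|_r\le\kappa_0$ and $0<\delta<r$, then*
$$\begin{gathered}\|E(0)\|_r^*\le C\kappa,\qquad\|E(u+h)-E(u)-DE(u)h\|_r^*\le C\|h\|_r^2,\\ \|\partial_\rho E(u)\|^*_{r-\delta}\le C(\delta\gamma)^{-1}(\|u\|_r+\kappa).\end{gathered}\tag{13}$$

**Proof.** The bounds on $m,v,b,g,q$ follow from the algebra property.

System (9) is equivalent to $(g^2t_z)_z=(g^2t_s)_s$ with $t_z(0,s)=0$, together with $x=\int_0^zg^2t_s$. By (11), $\psi=g\,(t-s)$ solves
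$$\psi_{zz}=\psi_{ss}+q\psi+2g_s,\qquad\psi|_{z=0}=g\tau,\qquad\psi_z|_{z=0}=0.$$
The Fourier multiplier $\mathcal K(z)$ with symbol $\sin(|n|z)/|n|$, equal to $z$ at $n=0$, maps $A_{r,2}$ to $A_{r,3}$. Duhamel's formula is thus a Volterra equation in $A_{r,3}$, and its iteration converges uniformly. This gives holomorphy and the bounds on $t$ and $t_z$, on a fixed ball of $(F,\tau)$ in $A_{r,3}^2$. The bounds on $x$ and $X$ follow from the formulas for their two partial derivatives. The functions $f(t)$, $f'(t)$, $f''(t)$ are defined by Taylor series in $t-s$.

Put $\Delta h=\frac12\big(h(\cdot+\rho)-h(\cdot-\rho)\big)$. If $F=0$, then $x(\rho,\cdot)=\rho+\Delta\tau$. By the Schwarz lemma, $|x(\rho,\cdot)-\rho-\Delta\tau|_{r,3}\le C|F|_{r,3}$ in general. Hence $E(u)$ is the linear map $(\Delta\tau-\ell,2\Delta F,0)$ plus a holomorphic map bounded by $C$ in $\|\cdot\|_r^*$. Cauchy's estimate gives the Taylor bound.

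The other two bounds in (13) follow from (10), (12) and $\partial_\rho E_1=x_z-1$. ∎

### 3.2 Small Divisors

Fix $u$ and $r$. We say that a linear operator *has size* $\eta$ if, for all $0<\delta<r'\le r$, it maps the space of index $r'$ to that of index $r'-\delta$ with norm at most $C\eta\delta^{-\nu}$. Here functions carry the norm $|\cdot|_{r',3}$ and triples carry the weighted norms. Sizes multiply under composition, and $\partial_s$ has size 1.

Let $\psi$ solve $\psi_{zz}=\psi_{ss}+q\psi$ with $\psi|_{z=0}=0$ and $\psi_z|_{z=0}=\phi$. Define $\mathcal M\phi=J\psi(\rho,\cdot)$, where $J$ is the multiplier $[n]$. By Duhamel's formula,
$$\mathcal M=\operatorname{diag}(\lambda_n)+R,\qquad R\phi=\int_0^\rho J\mathcal K(\rho-z)\,(q\psi)(z)\,dz,\tag{14}$$
with $\lambda_n=\sin|n|\rho$ for $n\ne0$ and $\lambda_0=\rho$.

For $\phi=\mathrm e^{iks}$, the Volterra equation gives $|\mathrm e^{-iks}\psi|_{r,2}\le C/[k]$. Since $J\mathcal K$ is a bounded multiplier,
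$$\sum_n[n-k]^2\,\mathrm e^{r|n-k|}|R_{nk}|\le C\gamma^2/[k].\tag{15}$$

Define
$$\mathcal D=\{\rho\in\mathcal R:\ |\sin n\rho|\ge\gamma/n^2\text{ for all }n\ge1\}.$$
Its complement in $\mathcal R$ has measure at most $C\gamma$. Call $n\ne0$ *critical* if $|\lambda_n+R_{nn}|<\gamma/(2n^2)$. Let $\widetilde{\mathcal M}$ be obtained from $\mathcal M$ by deleting $R_{nn}$ for every critical $n$.

**Lemma 2.** *There is $\gamma_0>0$ such that, for $\gamma\le\gamma_0$, $\rho\in\mathcal D$ and $\|u\|_r\le\kappa_0$, the operator $\widetilde{\mathcal M}$ has a two-sided inverse of size $1/\gamma$. Its restriction to constant functions has size 1.*

**Proof.** For small $\gamma_0$, the diagonal entries $d_n$ of $\widetilde{\mathcal M}$ satisfy
$$|d_n|\ge\frac\gamma{2[n]^2},\qquad|d_n-\lambda_n|\le\frac\gamma{4[n]}.$$
We claim that, for $j=|n-k|\ge1$,
$$|d_nd_k|\ge\frac{\gamma^2}{36[k]^2j^4}.\tag{16}$$

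If $|k|<2j^2$, then $[n]\le3j^2$, and (16) follows at once.

Otherwise $j^2\le|n|\le2|k|$. Since $|\lambda_n|+|\lambda_k|\ge|\sin j\rho|\ge\gamma/j^2$, we get $|d_n|+|d_k|\ge\gamma/(2j^2)$. The larger of $|d_n|,|d_k|$ is then at least $\gamma/(4j^2)$, and the smaller is at least $\gamma/(8k^2)$. This proves (16).

Let $R^\circ$ be the off-diagonal part of $R$. By (15) and (16), the operator $T=|d|^{-1/2}R^\circ|d|^{-1/2}$ has norm at most $C\gamma\le\frac12$ on every $A_{r',0}$ with $r'\le r$. A Neumann series therefore inverts
$$\widetilde{\mathcal M}=|d|^{1/2}\,(d/|d|+T)\,|d|^{1/2}.$$
Each outer factor of the inverse has size $\gamma^{-1/2}$.

Finally, $\widetilde{\mathcal M}^{-1}1=d_0^{-1}(1-\widetilde{\mathcal M}^{-1}R^\circ1)$, where $|d_0|\ge\rho/2$ and $|R^\circ1|_{r,2}\le C\gamma^2$. ∎

### 3.3 The Linearized Problem

From now on, the $\tau$-components of all unknowns and increments have mean zero.

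**Lemma 3.** *Decrease $\kappa_0$ if necessary. Let $\gamma\le\gamma_0$, $\kappa\le\kappa_0$, $\rho\in\mathcal D$, $r_0/2\le r\le r_0$ and $\|u\|_r\le\kappa_0$. Suppose that no $n$ with $|n|\le N$ is critical. Put $e=\|E(u)\|_r^*$ and $e_\delta=e+\exp(-\delta N/C)$. Then there is an increment $h$, real if $u$ and $p$ are real, such that for $0<\delta<r$,*
$$\|h\|_{r-\delta}\le C\delta^{-\nu}e,\qquad\|E(u)+DE(u)h\|_{r-\delta}^*\le C\delta^{-\nu}e_\delta\,e.\tag{17}$$
*Moreover, every increment $h$ satisfies, for $0<\delta<r'\le r$,*
$$\|h\|_{r'-\delta}\le C\delta^{-\nu}\big(\|DE(u)h\|_{r'}^*+e_\delta\|h\|_{r'}\big).\tag{18}$$

**Proof.** In this proof a dot denotes the derivative in the direction $h=(\dot F,\dot\tau,\dot\ell)$. Replace $(\dot F,\dot\tau)$ by
$$\chi=\frac{\dot\tau}{1+\tau'},\qquad\phi=2g|_{z=0}\,(1+\tau')(\dot F-F'\chi).$$
The maps $h\mapsto\phi,\dot b$ have size $\gamma$. The maps $h\mapsto\chi,\dot t$ have size 1.

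*Step 1: the good unknown.* Let $W=\dot X-b\dot x-v\dot t$. Then
$$dW=\dot b\,dx+\dot v\,dt-\dot x\,db-\dot t\,dv.$$
By (8) and (9),
$$W_z=\dot mt_s+\dot vt_z-\dot xm_z/g^2-\dot tm_s,\qquad W_s=\dot mt_z+\dot vt_s-\dot xm_s/g^2-\dot tm_z.$$
Consequently,
$$g^2(W_s\,dz+W_z\,ds)=\dot v\,dx+\dot\Sigma\,dt-\dot x\,dv-\dot t\,d\Sigma.$$
The right side is closed, being the variation of $v\,dx+\Sigma\,dt$ minus $d(v\dot x+\Sigma\dot t)$. Thus $(g^2W_z)_z=(g^2W_s)_s$. At $z=0$ we have $W=0$ and $gW_z=\phi$. So (11) gives
$$W=g^{-1}J^{-1}\mathcal M\phi\qquad\text{at }z=\rho.\tag{19}$$

*Step 2: the piston conditions.* At $z=\rho$, put $\eta=b-\hat af(t)$ and $Y=W+\eta\dot\ell$. From (10),
$$\dot V=Y+b\dot E_1+E_2\dot t.$$
Take the mean of this identity, and compare its $s$-derivative with the variation of $V'=bE_1'+t_sE_2$. This gives
$$t_s\dot E_2-b_s\dot E_1=Y'-\dot bE_1'+E_2'\dot t,\qquad\dot E_3-\langle b\dot E_1\rangle=\langle Y\rangle+\langle E_2\dot t\rangle.\tag{20}$$

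*Step 3: reparametrization.* With $\partial_\pm=\frac12(\partial_s\pm\partial_z)$, equations (9) read $\partial_\pm x=\pm g^2\partial_\pm t$. They are invariant under the vector field $\chi(s+z)\partial_++\chi(s-z)\partial_-$. The variation of $(m,v,x,t)$ in the direction $(F'\chi,(1+\tau')\chi,0)$ is therefore obtained by applying this field. Hence
$$\dot E_1=B\phi+x_z\Delta\chi-\dot\ell+\tfrac12E_1'\,\big(\chi(\cdot+\rho)+\chi(\cdot-\rho)\big).\tag{21}$$
Here $B\phi$ is the variation of $x(\rho,\cdot)$ when $\chi=0$, and $B$ has size 1.

*Step 4: the leading operator.* Define
$$P(y_1,y_2,y_3)=\big(y_1,\ t_sy_2-b_sy_1,\ y_3-\langle by_1\rangle\big),$$
$$\mathcal Lh=\big(B\phi+x_z\Delta\chi-\dot\ell,\ \widetilde Y',\ \langle\widetilde Y\rangle\big),\qquad\widetilde Y=g^{-1}J^{-1}\widetilde{\mathcal M}\phi+\eta\dot\ell.$$
By (12), both $P$ and $P^{-1}$ have size 1. The operator $\mathcal M-\widetilde{\mathcal M}$ is diagonal, supported on $|n|>N$, with entries $O(\gamma^2)$. Thus (19)–(21) give
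$$P\,DE(u)=\mathcal L+\mathcal S,\qquad\|\mathcal Sh\|_{r'-\delta}^*\le C\delta^{-\nu}e_\delta\|h\|_{r'}.\tag{22}$$

We now solve $\mathcal Lh=y$ when $\langle y_2\rangle=0$. The last two equations give $\widetilde Y=y_3+\partial_s^{-1}y_2$. So $\phi=\phi_0-\dot\ell\phi_1$, where
$$\phi_0=\widetilde{\mathcal M}^{-1}J(g\widetilde Y),\qquad\phi_1=\widetilde{\mathcal M}^{-1}J(g\eta).$$
Write $g\widetilde Y=y_3+(g-1)y_3+g\,\partial_s^{-1}y_2$. The first term is constant and has size $\gamma$ as a function of $y$. The other two have size $\gamma^2$. By Lemma 2, $y\mapsto\phi_0$ has size $\gamma$. Lemma 2 also gives $|\phi_1|_{r-\delta,3}\le C\delta^{-\nu}(\|u\|_r+\kappa)$.

The first equation is now
$$\Delta\chi=\big(y_1-B\phi_0+\dot\ell\,(1+B\phi_1)\big)/x_z.$$
Its mean determines $\dot\ell$, because $\langle(1+B\phi_1)/x_z\rangle=1+O(\kappa_0)$. The map $y\mapsto\dot\ell$ has size $\gamma$. The multiplier $\Delta$ has symbol $i\sin n\rho$, so its inverse on functions of mean zero has size $1/\gamma$. The constant in $\chi$ is fixed by $\langle\dot\tau\rangle=0$.

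The solution is thus unique, and $\mathcal L^{-1}$ has size 1. We extend $\mathcal L^{-1}$ to all $y$ by first removing the mean of $y_2$.

*Step 5.* The second component of $PE(u)$ equals $(V-bE_1)'$, so it has mean zero. Hence $h=-\mathcal L^{-1}PE(u)$ satisfies $E(u)+DE(u)h=P^{-1}\mathcal Sh$, which gives (17). For arbitrary $h$, the identity $h=\mathcal L^{-1}(P\,DE(u)h-\mathcal Sh)$ gives (18). For real data the critical set is symmetric, so every operation preserves reality. ∎

### 3.4 Proof of Theorem 1

*Iteration.* Let $\rho\in\mathcal D$ and $u_0=0$. Put $r_k=r_0(1+2^{-k})/2$ and $N_k=4^kN_0$. If $u_k$ has a critical index with $|n|\le N_k$, stop. Otherwise set $u_{k+1}=u_k+h_k$, with $h_k$ from (17).

By (13) and (17), the residuals $e_k=\|E(u_k)\|_{r_k}^*$ satisfy
$$e_{k+1}\le C4^{\nu k}\big(e_k+\exp(-2^kN_0/C)\big)e_k,\qquad e_0\le C\kappa.$$
Choose $N_0$ large and then $\kappa_*$ small, both independent of $\gamma$. For $\kappa\le\kappa_*$, induction gives $e_{k+1}\le e_k/(16\cdot4^\nu)$. Thus, as long as the iteration runs,
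$$e_k+\|h_k\|_{r_{k+1}}\le C\kappa16^{-k},\qquad\|u_k\|_{r_k}\le C\kappa\le\kappa_0.\tag{23}$$
If it never stops, the limit $u_\infty$ solves $E=0$.

*Reconstruction.* Let $p$ be real. By (12), the map $(z,s)\mapsto(x,t)$ is $C\kappa$-close to the identity in $C^1$. It commutes with translation by $2\pi$, and sends $z=0$ to $x=0$ and $z=\rho$ to $x=L$. It is therefore a diffeomorphism of $[0,\rho]\times\mathbb R$ onto $[0,L]\times\mathbb R$. It is analytic in $s$, and the Cauchy–Kovalevskaya theorem applied to (9) makes it analytic in $z$ too.

Since $E=0$ implies $V=0$, we have solved (7). This gives a solution of (6) at $\omega=c_p(\rho+\ell)/D$. Both $|\ell|$ and the $C^1$ norm of $(b,v)$ are at most $C\kappa\gamma=Ca/\gamma$.

*Part (b).* Take $\rho=\rho_*$. Fix $\gamma\le\gamma_0$, independent of $a$, with $|\sin n\rho_*|\ge\gamma/n$ for all $n\ge1$. Since $|R_{nn}|\le\gamma/(4|n|)$, no index is ever critical. The iteration converges whenever $a\le\kappa_*\gamma^2$, including for complex $p$.

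Every step is holomorphic in $p$, because $\widetilde{\mathcal M}=\mathcal M$, and so is the limit. Set $\Omega(p)=c_p(\rho_*+\ell)/D$. The stated bounds follow from the reconstruction and Cauchy's estimate in $p$.

*Dependence on $\rho$.* For part (a), fix $p\in I$. We claim that any two iterates that are defined, with $k,k'\le\infty$, satisfy
$$\|u_k(\rho)-u_{k'}(\rho')\|_{r_0/4}\le C\kappa\big(\gamma^{-1}|\rho-\rho'|+16^{-\min(k,k')}\big).\tag{24}$$
If $\min(k,k')=0$, this follows from (23). Otherwise take $j<\min(k,k')$, and put $u=u_j(\rho)$ and $h=u_j(\rho')-u$. By (13) and (23),
$$\|DE(u)h\|_{3r_0/8}^*\le C\kappa\big(\gamma^{-1}|\rho-\rho'|+16^{-j}\big)+C\|h\|_{3r_0/8}^2.$$
By the Cauchy–Schwarz inequality,
$$\|h\|_{3r_0/8}^2\le\|h\|_{r_0/4}\|h\|_{r_0/2}\le C\kappa\|h\|_{r_0/4}.$$
Apply (18) with $r'=3r_0/8$ and $\delta=r_0/8$, and absorb this last term. Taking $j=\min(k,k')-1$, or letting $j\to\infty$, and using (23) proves (24).

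*Measure of the stopping set.* Suppose the iteration for $\rho$ stops at step $k$ with critical index $n$. Then $16^{-k}\le C/n^2$ and $|\sin n\rho|\le\gamma$. So $|n|\rho$ lies within $\pi/3$ of $j\pi$ for some integer $0\le j\le C|n|$.

By (14), (15) and Cauchy's estimate, $R_{nn}$ is Lipschitz in $(\rho,u)$ with constant $C\gamma^2$. Indeed, differentiating in $\rho$ costs one factor $|n|$, which the bound $C/[n]$ on $\psi$ absorbs.

If $\rho$ and $\rho'$ both stop with the same pair $(n,j)$, possibly at different steps, then (24) gives
$$\frac{|n|}2|\rho-\rho'|\le|\sin n\rho-\sin n\rho'|\le\frac\gamma{n^2}+C\gamma|\rho-\rho'|+\frac{C\gamma^2}{n^2}.$$
For small $\gamma$, the set of such $\rho$ therefore has diameter at most $C\gamma/|n|^3$. Summing over $j$ and $n$, the stopping set is covered by intervals of total length $C\gamma$.

*Part (a).* Choose $\mathcal R$ with all values $\omega D/c_p$, for $\omega\in[\omega_1,\omega_2]$ and $p\in I$, in its interior. On the set where the iteration converges, (24) makes $\ell(\rho)$ Lipschitz with constant $C\kappa\le\frac12$. Extend $\ell$ to $\mathcal R$ with the same Lipschitz constant and the same bound $C\kappa\gamma$.

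The map $\rho\mapsto c_p(\rho+\ell(\rho))/D$ is Lipschitz, and its range contains $[\omega_1,\omega_2]$ for small $\gamma$. The frequencies that we have not reached therefore have measure at most $C\gamma$. Take $\gamma=\sqrt{a/\kappa_*}$. ∎

### 3.5 Resonance Bands

The next result shows that the excluded set cannot be smaller in order of magnitude. The width in (25) is the one predicted in [8].

**Theorem 2.** *Let Assumption 1 hold and let $f=\sin$. Let $U_0\subset U$ be a compact interval containing $p/D$ on which $\sigma''\ne0$. Fix an integer $k\ge1$ and a number $0<\varsigma<1$. For all sufficiently small $a$, problem (6) has no $C^2$ solution with values in $U_0$ if*
$$\Big|\frac{\omega D}{c_p}-k\pi\Big|\le2\varsigma k\sqrt{\frac{a\,|\sigma''(p/D)|}{D\,\sigma'(p/D)}}.\tag{25}$$

**Proof.** Suppose that solutions exist along a sequence $a\to0$. Put $\Gamma=(g^2)'(0)$, so that $|\Gamma|=|\sigma''|/(2\sigma'c_p)$ at $p/D$. Along a subsequence, $(L-k\pi)/\sqrt\epsilon\to\zeta$, and (25) gives
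$$\zeta^2\le8\varsigma^2k|\Gamma|/\pi.$$

*Gradient bound.* In the rescaled variables, let $w_\pm=m\pm v$ and $Z_\pm=g^{-1}\partial_tw_\pm$. Equation (4) becomes $\dot Z=g'(m)Z^2$. The coefficient has constant sign, say positive, and is bounded away from zero.

Follow one characteristic through all its reflections. At $x=0$ the value of $Z$ is continuous. At $x=L$ it jumps by $O(\epsilon)$, because $w_+-w_-=2\epsilon\cos t$ there.

If $Z\ge A\sqrt\epsilon$ at some time, with $A$ a large constant, each later round trip increases $Z$ by at least $A^2\epsilon/C-C\epsilon\ge\epsilon$. This contradicts periodicity. Running time backward excludes $Z\le-A\sqrt\epsilon$. Hence $|\nabla w_\pm|\le C\sqrt\epsilon$.

Since $v(0,t)=0$ and $b(\cdot,0)$ has mean zero, also $|w_\pm|\le C\sqrt\epsilon$. Along a further subsequence, $w_\pm/\sqrt\epsilon\to\Phi(t\pm x)$ uniformly, with $\Phi$ Lipschitz and $2\pi$-periodic. The integral condition in (7) gives $\langle\Phi\rangle=0$.

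*Return map.* Put $\Psi_\epsilon=w_+(L,\cdot)/\sqrt\epsilon$, which converges uniformly to $\Psi=\Phi(\cdot+k\pi)$. The characteristic leaving $x=L$ at time $t$ carries the value $\sqrt\epsilon\,\Psi_\epsilon(t)$. Its travel time is the integral over both legs of
$$g^{-2}=1-\tfrac12\Gamma(w_++w_-)+O(\epsilon).$$
On each leg the other Riemann invariant contributes $o(\sqrt\epsilon)$, since $\Phi$ is integrated over $k$ full periods in the limit. The return time is thus $t+2k\pi+\sqrt\epsilon\,G_\epsilon(t)$, where $G_\epsilon\to G=2\zeta-k\pi\Gamma\Psi$ uniformly. The condition at $x=L$ gives
$$\frac{\Psi_\epsilon(t+\sqrt\epsilon\,G_\epsilon(t))-\Psi_\epsilon(t)}{\sqrt\epsilon}=2\cos t+O(\sqrt\epsilon).\tag{26}$$

The left side converges weakly to $G\Psi'$. To see this, approximate $G$ uniformly by a step function. The error is controlled by the uniform Lipschitz bound on $\Psi_\epsilon$, and on each step one has an ordinary difference quotient.

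Thus $G\Psi'=2\cos t$, and $G^2+4k\pi\Gamma\sin t$ is constant. Since $G^2\ge0$,
$$G^2\ge4k\pi|\Gamma|\,(1-\operatorname{sgn}\Gamma\,\sin t).$$
So $G$ vanishes at most once per period, and cannot change sign. Using $\langle\sqrt{1+\sin}\rangle=2\sqrt2/\pi$, we obtain
$$2|\zeta|=\langle|G|\rangle\ge2\sqrt{8k|\Gamma|/\pi},$$
a contradiction. ∎

For a polytropic gas, $\sigma(\alpha)=-\alpha^{-\varkappa}$, the right side of (25) is $2\varsigma k\sqrt{(\varkappa+1)a/p}$. Each isolated frequency excluded in [6] thus opens into a band. Inside it, no choice of the input $\theta$ produces a classical periodic state with $\Theta=p+a\sin\omega t$.

## 4 Boundary Control and Closed-Loop System

The wave speed depends on the operating point, so a fixed frequency may enter a resonance band as the estimate moves. We therefore let the frequency follow the estimate.

Take $f=\sin$ and the family in Theorem 1(b), and return to the original variables. Write
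$$S(\varphi;p)=\beta(D,\varphi;p),\qquad w_\pm^\circ(x,\varphi;p)=\mu(\beta)\pm v^\circ.$$
These depend on the actuator but not on $Q$.

Let $\xi:[0,1]\to[0,1]$ be smooth, equal to 0 near 0 and to 1 near 1. The phase and the estimate are given by $\varphi(0)=0$ and
$$\dot\varphi=\Omega(\hat\Theta),\qquad\hat\Theta=p_n+(p_{n+1}-p_n)\,\xi\Big(\frac\varphi{2\pi}-n\Big)\quad\text{for }2\pi n\le\varphi\le2\pi(n+1).\tag{27}$$
We call this phase interval *cycle $n$*. Starting from $p_0=p_1\in I$, the update for $n\ge1$ is
$$p_{n+1}=\operatorname{Proj}_I(p_n+K\hat G_n),\qquad\hat G_n=\frac1{\pi a}\int_{2\pi(n-1)}^{2\pi n}y\sin\varphi\,d\varphi.\tag{28}$$
The boundary input is defined by
$$\mu(\theta)=\mu\big(S(\varphi;\hat\Theta)\big)+a\,\Omega(\hat\Theta)\cos\varphi-\dot\Theta.\tag{29}$$

By (2), the law (29) is the condition $w_+(D,t)=w_+^\circ(D,\varphi;\hat\Theta)$. This is a classical absorbing boundary condition [20], centered on the reference motion. Its feedback term vanishes on that motion. Besides $y$, it needs the boundary velocity $\dot\Theta=\int_0^D\partial_t\alpha\,dx$, which also supplies the damping in [6].

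## 5 Stability and Convergence Analysis

Fix a compact interval $U_0\subset U$ with $I/D$ in its interior. Unlike Theorem 2, the next result puts no condition on $\sigma''$.

**Theorem 3.** *Let Assumptions 1 and 2 hold. There are positive constants $a_0,K_0,\varepsilon_0,\lambda,C$, depending only on $\sigma,D,I,U_0,\rho_*,H_1,H_2,\xi$, with the following property. Let $0<a\le a_0$, $0<K\le K_0a$ and $p_0\in I$. Let the initial data $(\alpha,v)(\cdot,0)$ be $C^2$ and compatible to second order with the boundary conditions, with*
$$w_\pm(\cdot,0)\in\mu(U_0),\qquad|\partial_xw_\pm(\cdot,0)|\le\varepsilon_0.$$
*Then the closed loop (1), (27)–(29) has a unique global $C^2$ solution, and*
$$|\hat\Theta(t)-\Theta_a^*|+\sup_x\big|\alpha(x,t)-\beta(x,\varphi(t);\Theta_a^*)\big|\le\frac CK\,\mathrm e^{-\lambda Kt}.\tag{30}$$
*In particular, $\Theta(t)-\Theta_a^*-a\sin\varphi(t)\to0$ exponentially, and*
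$$\limsup_{t\to\infty}|\theta-\Theta^*/D|\le Ca,\qquad\limsup_{t\to\infty}|\Theta-\Theta^*|\le2a,\qquad\limsup_{t\to\infty}|y-Q(\Theta^*)|\le2H_2a^2.$$
*If $Q$ is quadratic, $\hat\Theta$ converges exactly to $\Theta^*$.*

**Proof.** *No shocks.* On each cycle, the boundary datum $w_+^\circ(D,\varphi;\hat\Theta)$ is a smooth function determined by earlier cycles. For small $a$ it lies in $\mu(U_0)$. By (3), $w_\pm$ remain in $\mu(U_0)$, and hence $\alpha$ remains in $U_0$.

Follow a characteristic backward, reflecting it at $x=0$. Within time $T=2D/\min_{U_0}c$ it reaches $t=0$ or $x=D$.

A constant in $y$ does not contribute to (28), so $|\hat G_n|\le C/a$ and $|\dot{\hat\Theta}|\le CK_0$. Thus $Z$ starts along each such characteristic with modulus at most $C(\varepsilon_0+a+K_0)$. By (4), it cannot double within time $T$ when these constants are small.

The solution is therefore bounded in $C^1$. For strictly hyperbolic problems with the incoming invariants prescribed, compatible $C^2$ data have a unique $C^2$ solution that continues as long as this bound holds [21]. So the solution is global.

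*Tracking error.* Put $\tilde w_\pm=w_\pm-w_\pm^\circ(x,\varphi;\hat\Theta)$. Then
$$\partial_t\tilde w_\pm\mp c(\alpha)\partial_x\tilde w_\pm=\pm\big(c(\alpha)-c(\beta)\big)\partial_xw_\pm^\circ-\dot{\hat\Theta}\,\partial_pw_\pm^\circ,$$
with $\tilde w_+(D,t)=0$ and $\tilde w_-(0,t)=\tilde w_+(0,t)$.

Let $\mathsf e_n$ be the supremum of $|\tilde w_\pm|$ over cycle $n$, and let $\mathsf d_n=|p_{n+1}-p_n|$. Choose $n_0\ge1$ so that $n_0$ cycles always last longer than $T$. Integrating along characteristics and using Theorem 1(b),
$$\mathsf e_n\le C_1\max_{n-n_0\le j\le n}(a\mathsf e_j+\mathsf d_j),\qquad n\ge n_0.\tag{31}$$

*Estimation error.* By (6), on cycle $n-1$ we have
$$\Theta=p_n+a\sin\varphi+O(\mathsf e_{n-1}+\mathsf d_{n-1}).$$
Hence $K|\hat G_n-\mathcal G(p_n)|\le\pi_n$, where $\pi_n=C_2K_0(\mathsf e_{n-1}+\mathsf d_{n-1})$.

Put $\vartheta_n=|p_n-\Theta_a^*|$. The projection is nonexpansive and $\Theta_a^*\in I$. For $KH_2\le1$, the bounds on $\mathcal G'$ give
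$$\vartheta_{n+1}\le(1-KH_1)\vartheta_n+\pi_n,\qquad\mathsf d_n\le KH_2\vartheta_n+\pi_n.\tag{32}$$

*Induction.* Let $\varrho=1-KH_1/2$. Decrease the constants so that $\varrho^{-n_0}\le2$ and $C_1a\le\frac14$. We claim that
$$\vartheta_{n+1}\le A\varrho^{n+1},\qquad\mathsf d_n\le2H_2KA\varrho^n,\qquad\mathsf e_n\le8C_1H_2KA\varrho^n.$$
With $A=C/K$, these bounds hold for $n\le n_0$.

Suppose they hold for all indices below some $n>n_0$. Then
$$\pi_n\le CK_0KA\varrho^n\le\tfrac12KH_1A\varrho^n$$
for small $K_0$, and (32) gives the first two bounds. Inequality (31) then gives
$$\mathsf e_n\le\tfrac14\max\{\mathsf e_n,\ 16C_1H_2KA\varrho^n\}+4C_1H_2KA\varrho^n,$$
which implies the third.

Cycle lengths are bounded above and below, and $\beta$ is Lipschitz in $p$, so (30) follows. The remaining statements follow from (6), Theorem 1(b) and Section 2.2. ∎

## 6 Conclusion

For an analytic stress law and small amplitude $a$, exact trajectory generation through an undamped quasilinear wave with distributed effects is possible outside a set of frequencies of measure $O(\sqrt a)$. When $\sigma''\ne0$, this order is sharp. Letting the frequency follow the estimate avoids the resonances throughout the search range. Under the smallness conditions of Theorem 3, this gives a shock-free, exponentially convergent ESC loop.

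The controller needs $\sigma$, $D$ and the boundary velocity. The thresholds on amplitude and gain have not been computed, and no simulations are reported. We have not determined which excluded frequencies outside the bands (25) are true obstructions. Spatially varying media and quasi-periodic perturbations, which multivariable ESC would require, are not covered by the present proof.
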